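# A sharp comparison theorem for factor graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every positive factor graph, with factors of any order and arbitrary finite domains, is dominated by an Ising ferromagnet whose couplings are given by the potential strengths of Mooij and Kappen. This is a sharp form of Dobrushin's comparison theorem for many-body interactions. It gives Gibbs uniqueness, convergence of a region version of Loopy Belief Propagation on lattices, and fast Gibbs sampling, up to the critical point of that ferromagnet.

## 1 Introduction

Loopy Belief Propagation (LBP) approximates the marginals of a graphical model by passing messages on its factor graph. Mooij and Kappen [1, 2] assigned a strength to factors of any order and derived from it a spectral condition for convergence. They noted that the condition appears to be sharp for binary ferromagnets.

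Their condition controls the messages, whereas accuracy depends on how influence spreads in the true distribution. This raises a question: do the same strengths control the true distribution, and is the ferromagnet still the worst case? For many-body interactions, the classical bounds of Dobrushin [3] and Simon [4] stop at the mean-field threshold. The exact bound of Ding, Song and Sun [5] requires attractive pair interactions.

In this work, we answer the question for arbitrary factor graphs. Replace each factor by a clique of Ising bonds of the same strength, and each perturbation of a factor by a magnetic field. We show that the original and perturbed models can then be coupled so that every variable disagrees with probability at most its Ising magnetization (Theorem 4.1). The bound is attained for every choice of couplings and fields.

## 2 Background

### 2.1 Factor graphs and strengths

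Let $V$ be a finite set of variables with finite domains $\mathcal X_i$, and let

$$P(x)\propto\prod_{I\in\mathcal I}\psi^I(x_I),\qquad \psi^I=e^{\Phi_I}>0. \tag{1}$$

We write $I$ both for a factor and for its nonempty set of variables. Different factors may have the same variables. With $\operatorname{osc}f:=\max f-\min f$, the *strength* of a factor is

$$s(\Phi_I):=\frac14\max_{i\in I}\ \max_{\alpha,\alpha'\in\mathcal X_i}\operatorname{osc}\big[\Phi_I(\alpha,\cdot)-\Phi_I(\alpha',\cdot)\big],$$

where the dot stands for $x_{I\setminus i}$. Thus $\tanh s(\Phi_I)=\max_{i\ne j}N(\psi^I,i,j)$, with $N$ as in [1, eq. (17)].

The strength is a seminorm that vanishes on functions of one variable. It does not increase when variables are fixed or domains are restricted, and $s(\Phi)\le\frac12\operatorname{osc}\Phi$. For $\pm1$ variables and $k\ge2$, we have $s(c\,x_1\cdots x_k)=|c|$.

Fix numbers $J_I\ge0$ and let $a=(a_I)\ge0$. We call two distributions $P,P'$ of the form (1) an *$a$-pair* if

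$$s(\Phi_I)\le J_I,\qquad s(\Phi'_I)\le J_I,\qquad \operatorname{osc}(\Phi_I-\Phi'_I)\le4a_I\qquad\text{for all }I.$$

When only one model is considered, we take $J_I=s(\Phi_I)$.

### 2.2 The associated ferromagnet

The *associated ferromagnet* is the distribution on $\{\pm1\}^V$ proportional to $\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i)$, where

$$J_{ij}:=\sum_{I\ni i,j}J_I\quad(i\ne j),\qquad h_i:=\sum_{I\ni i}a_I. \tag{2}$$

We write $m_u=m_u(h)$ for the mean of $\sigma_u$, and $m_u^D$ for its mean given that all spins in $D$ equal $+1$. Brackets $\langle\cdot\rangle$ denote expectation at $h=0$.

We use two classical inequalities, valid for nonnegative couplings and fields. By the Griffiths inequalities [6], $m_u$ is nonnegative and nondecreasing in every coupling and field. By the GHS inequality [7], $\partial^2m_u/\partial h_i\partial h_j\le0$. Sending the fields in $D$ to infinity one at a time gives

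$$0\le m_u^D-m_u\le\sum_{v\in D}(m_u^v-m_u). \tag{3}$$

Conditioning on $\sigma_v=+1$ multiplies the distribution by $(1+\sigma_v)/(1+m_v)$. Hence

$$(1+m_v)(m_u^v-m_u)=\operatorname{Cov}(\sigma_u,\sigma_v)=\frac{\partial m_u}{\partial h_v}. \tag{4}$$

## 3 Special case: a small change in one factor

We first study the effect of increasing a single $a_I$ by a small amount $\delta$. The general case will follow by repeating this step.

### 3.1 Splitting off the change

**Lemma 3.1** *Let $(P,P')$ be an $(a+\delta e_I)$-pair with $\delta>0$. There exist an $a$-pair $(Q,Q')$ and functions $w,w'$ of $x_I$, with values in $[0,A]$ and $[0,B]$ respectively, such that $A+B\le e^{4\delta}-1$, $\ \mathbb E_Qw=\mathbb E_{Q'}w'=:\lambda$, and*

$$P=\frac{Q+wQ}{1+\lambda},\qquad P'=\frac{Q'+w'Q'}{1+\lambda}.$$

**Proof.** Write $\Phi_I-\Phi'_I=\text{const}+4(a_I+\delta)g$ with $0\le g\le1$. For $\theta\in[0,1]$, define $Q,Q'$ by replacing $\Phi_I,\Phi'_I$ with

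$$\Phi_I-4\delta\theta g,\qquad \Phi'_I-4\delta(1-\theta)(1-g).$$

Up to constants, both functions are convex combinations of $\Phi_I$ and $\Phi'_I$, so their strengths are at most $J_I$. Their difference is $4a_Ig$ plus a constant. Thus $(Q,Q')$ is an $a$-pair.

We have $P\propto(1+w)Q$ and $P'\propto(1+w')Q'$, where

$$w=e^{4\delta\theta g}-1,\qquad w'=e^{4\delta(1-\theta)(1-g)}-1.$$

The bounds $A=e^{4\delta\theta}-1$ and $B=e^{4\delta(1-\theta)}-1$ satisfy $A+B\le e^{4\delta}-1$. Finally, $\mathbb E_Qw-\mathbb E_{Q'}w'$ is continuous in $\theta$, nonpositive at $\theta=0$ and nonnegative at $\theta=1$. Choose $\theta$ where it vanishes. □

### 3.2 Reweighting a coupling

A coupling of $wQ$ and $w'Q'$ may have disagreements at many variables of $I$ at once. The next lemma controls all of them, with a constant that does not depend on $|I|$.

**Lemma 3.2** *Let $\Gamma$ be a coupling of probability measures $Q,Q'$. Suppose that $0\le w\le A$, $0\le w'\le B$ and $\mathbb E_Qw=\mathbb E_{Q'}w'$. Then there is a nonnegative measure $\Lambda$ with marginals $wQ$ and $w'Q'$ such that, for every event $E$,*

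$$\Lambda(E)\le\frac{A+B}{4}\big(1+\Gamma(E)\big).$$

**Proof.** We may assume $A+B>0$. Put $\eta(x,x')=w(x)-w'(x')$. Its positive and negative parts $\eta_+,\eta_-$ have the same $\Gamma$-integral $r$. Let $\Lambda_1$ be any coupling, of total mass $r$, of the first marginal of $\eta_+\Gamma$ and the second marginal of $\eta_-\Gamma$. Then

$$\Lambda:=\min\{w(x),w'(x')\}\,\Gamma+\Lambda_1$$

has the required marginals, and $\Lambda(E)\le z:=\int_E\min\{w,w'\}\,d\Gamma+r$. The two expressions for $r$ give

$$z=\int_Ew\,d\Gamma+\int_{E^c}\eta_+\,d\Gamma\le A\big(\Gamma(E)+\Gamma(E^c,\ \eta>0)\big),$$

$$z=\int_Ew'\,d\Gamma+\int_{E^c}\eta_-\,d\Gamma\le B\big(\Gamma(E)+\Gamma(E^c,\ \eta<0)\big).$$

Multiply the first inequality by $B$ and the second by $A$, and add. This yields $(A+B)z\le AB(1+\Gamma(E))$. Now use $AB\le(A+B)^2/4$. □

### 3.3 Fixing variables

**Lemma 3.3** *Let $(P,P')$ be an $a$-pair, let $S\subseteq V$, and let $\xi,\xi'\in\mathcal X_S$ differ exactly on $D$. Then $P(\cdot\mid\xi)$ and $P'(\cdot\mid\xi')$ form an $\tilde a$-pair on $V\setminus S$, with $\tilde a_K=a_K+J_K|K\cap D|$. Its ferromagnet has couplings $J_{uv}$ and fields $h_u+\sum_{i\in D}J_{ui}$, and its magnetizations are at most $m_u^D$.*

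**Proof.** Each factor $K\not\subseteq S$ becomes a factor on $K\setminus S$ of strength at most $J_K$. Changing one fixed variable changes it by a function of oscillation at most $4J_K$. This gives $\tilde a_K$, and (2) gives the couplings and fields.

The new ferromagnet arises from the old one by fixing $\sigma_D=+1$ and deleting $S\setminus D$. By the Griffiths inequalities, the deletion cannot increase a magnetization. □

## 4 General case

### 4.1 The comparison theorem

**Theorem 4.1** *Every $a$-pair $(P,P')$ has a coupling $(X,X')$ such that*

$$\Pr(X_u\ne X'_u)\le m_u\qquad\text{for all }u\in V.$$

**Proof.** We use induction on $|V|$, the case $V=\emptyset$ being trivial. Fix the factor graph, the domains and the numbers $J_I$. Let $\varepsilon(a)\in[0,1]$ be the least number such that every $a$-pair has a coupling with $\Pr(X_u\ne X'_u)\le m_u+\varepsilon(a)$ for all $u$. It exists because the couplings of a given pair form a compact set. Clearly $\varepsilon(0)=0$.

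We claim that, for $0<\delta\le1$,

$$\varepsilon(a+\delta e_I)\le(1+C\delta)\,\varepsilon(a)+C\delta^2, \tag{5}$$

where $C$ depends only on $|V|$. This suffices. Raising each coordinate from $0$ to $a_I$ in $M$ equal steps gives $\varepsilon(a)=O(1/M)$, and we let $M\to\infty$.

To prove (5), take an $(a+\delta e_I)$-pair and split it by Lemma 3.1. Below, $\varepsilon$, $h$ and $m$ refer to $a$. Choose a coupling $\Gamma$ of $Q,Q'$ with $\Gamma(x_v\ne x'_v)\le m_v+\varepsilon$ for all $v$. Lemma 3.2 gives a coupling $\Lambda$ of $wQ,w'Q'$, of mass $\lambda$, with

$$\Lambda(x_v\ne x'_v)\le\delta'(1+m_v+\varepsilon),\qquad\delta':=\tfrac14(e^{4\delta}-1). \tag{6}$$

We keep the marginal of $\Lambda$ on $(x_I,x'_I)$ and couple the remaining variables anew. Suppose $x_I=\xi$ and $x'_I=\xi'$, and let $D\subseteq I$ be the set where they differ. Since $w$ and $w'$ depend only on the variables in $I$, the conditional laws to be coupled are $Q(\cdot\mid\xi)$ and $Q'(\cdot\mid\xi')$.

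By Lemma 3.3 and the induction hypothesis, they can be coupled so that each $u\notin I$ disagrees with probability at most $m_u^D$. This bound also holds for $u\in I$, because $m_u^D=1$ on $D$. Call the resulting measure $\tilde\Lambda$. It still has marginals $wQ,w'Q'$, and (3) and (6) give

$$\tilde\Lambda(x_u\ne x'_u)\le\int m_u^D\,d\Lambda\le\lambda m_u+\delta'\sum_{v\in I}(1+m_v+\varepsilon)(m_u^v-m_u).$$

The measure $(\Gamma+\tilde\Lambda)/(1+\lambda)$ is a coupling of $P$ and $P'$. By (4) and $0\le m_u^v-m_u\le1$, it satisfies

$$\Pr(X_u\ne X'_u)\le m_u+\delta'\sum_{v\in I}\frac{\partial m_u}{\partial h_v}+(1+|I|\delta')\,\varepsilon.$$

The first and second derivatives of $m_u$ in the fields are cumulants of $\pm1$ variables, so they are bounded by absolute constants. Since $\delta'=\delta+O(\delta^2)$, the first two terms equal $m_u(h+\delta\mathbf 1_I)+O(\delta^2)$. The field $h+\delta\mathbf 1_I$ is the one associated with $a+\delta e_I$, which proves (5). □

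The theorem is sharp for all couplings $J_{ij}\ge0$ and fields $h_i\ge0$. Take for $P$ and $P'$ the ferromagnets with fields $h$ and $-h$. Their marginals at $u$ are at total variation distance exactly $m_u$.

Nor can the contribution $J_I$ to any bond be lowered for factors of higher order. With strong fields on all but two of its variables, the factor $\exp(J_I\prod_{i\in I}x_i)$ approaches an Ising bond of strength $J_I$.

We say that couplings $J=(J_{ij})$ *dominate* $P$ if the following holds for all $S\subseteq V$ and all $\xi,\xi'\in\mathcal X_S$, differing on a set $D$. The laws $P(\cdot\mid\xi)$ and $P(\cdot\mid\xi')$ have a coupling whose disagreement probabilities are at most the magnetizations of the ferromagnet on $V\setminus S$ with couplings $J$ and fields $\sum_{i\in D}J_{ui}$. Theorem 4.1, Lemma 3.3 and (3) yield:

**Corollary 4.1** *The couplings (2) dominate $P$. In particular, $P(\cdot\mid\xi)$ and $P(\cdot\mid\xi')$ can be coupled so that*

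$$\Pr(X_u\ne X'_u)\le\sum_{i\in D}\langle\sigma_i\sigma_u\rangle\qquad\text{for all }u\in V.\qquad\square$$

### 4.2 Bounds that do not depend on the factorization

For a positive distribution $P\propto e^H$, let $e^{4J^P_{ij}}$ be the largest odds ratio of $x_i$ and $x_j$ conditional on all other variables. Thus $4J^P_{ij}$ is the largest mixed second difference of $H$ in $i$ and $j$. The numbers $J^P_{ij}$ are the log-influences of [8], and they never exceed the couplings (2).

**Theorem 4.2** *(a) If $P$ has a factorization into factors of at most three variables, then $J^P$ dominates $P$.*

*(b) Every positive $P$ is dominated by $2J^P$.*

**Proof.** Fix $S,\xi,\xi'$ and $D$.

(a) We first make the standard reduction to two-point domains. For $v\notin S$, let $\pi,\pi'$ be the marginals of $x_v$ given $\xi$ and $\xi'$. The cone $\{g\ge0:\mathbb E_\pi g=\mathbb E_{\pi'}g\}$ is cut out of the orthant by one equation, so its extreme rays are supported on at most two points. Write the constant function $1$ as a sum $\sum_kg_k$ of such extreme elements.

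The two conditional laws are then mixtures, with the same weights $\mathbb E_\pi g_k$, of the corresponding conditional laws of the models $P(x)g_k(x_v)$. Such a model has a restricted domain and an extra single-variable factor, so $J^P$ does not increase. Repeat this for every $v\notin S$, and restrict each $i\in S$ to $\{\xi_i,\xi'_i\}$. Since couplings can be mixed, it suffices to treat binary variables, after discarding those with only one value.

Now $H=\sum_{|T|\le3}c_T\prod_{i\in T}x_i$ with $x_i=\pm1$. Regard each monomial as a factor. The couplings (2) are

$$|c_{ij}|+\sum_k|c_{ijk}|=\max_x\Big|c_{ij}+\sum_kc_{ijk}x_k\Big|\le J^P_{ij}.$$

Apply Corollary 4.1 and the Griffiths inequalities.

(b) We use duplicate variables in the manner of Ginibre [9]. Draw $X\sim P(\cdot\mid\xi)$ and $X'\sim P(\cdot\mid\xi')$ independently, and condition on the unordered pairs $\{X_v,X'_v\}$. Let $U\subseteq V\setminus S$ be the set where the two values differ.

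Label the two values at each $v\in U\cup D$ by $t_v=\pm1$, with $+1$ denoting $\xi_v$ on $D$. Then $(X,X')=(x(t),x(-t))$. The law of $t$ is proportional to $e^{G(t)}$, conditioned on $t_D=+1$, where $G(t)=H(x(t))+H(x(-t))$. The function $G$ is even, and its mixed differences are at most $8J^P_{ij}$ in absolute value.

Draw $\tau$ independently from the zero-field ferromagnet on $U\cup D$ with couplings $2J^P$, conditioned on $\tau_D=+1$. Put $\eta_v=t_v\tau_v$. Given $\eta$, the law of $\tau$ is obtained by conditioning on $\tau_D=+1$ the measure with weights

$$\exp\Big(G(\eta\tau)+2\sum_{i<j}J^P_{ij}\tau_i\tau_j\Big).$$

This measure is even and log-supermodular. By the FKG inequality [10], increasing functions are positively correlated under it.

Let $g(x_{V\setminus S})$ change by at most $\beta_v$ when $x_v$ changes. The function

$$\tau\mapsto\sum_{v\in U}\beta_v\tau_v-g(x(\eta\tau))+g(x(-\eta\tau))$$

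is odd and increasing, so its mean given $\tau_D=+1$ is nonnegative. Averaging and using the Griffiths inequalities gives $\mathbb Eg(X)-\mathbb Eg(X')\le\sum_v\beta_v\bar m_v$, where $\bar m$ denotes the magnetizations in the definition of domination by $2J^P$.

By Kantorovich duality, for every $\beta\ge0$ some coupling has $\sum_v\beta_v\Pr(X_v\ne X'_v)\le\sum_v\beta_v\bar m_v$. The vectors of disagreement probabilities form a compact convex set. By separation, one of them is at most $\bar m$ in every coordinate. □

### 4.3 Application to Gibbs uniqueness

Here $V$ is countable and each factor is finite. We assume $\sum_{I\ni i}\|\Phi_I\|_\infty<\infty$ and $\sum_jJ_{ij}<\infty$ for every $i$.

**Corollary 4.2** *If the zero-field ferromagnet with couplings (2) has a unique Gibbs measure, then so does the factor graph.*

**Proof.** Take a finite $W\subset V$ and two configurations outside $W$. Merge the factors that have the same intersection with $W$. As in Lemma 3.3, the two conditional laws form a pair whose ferromagnet is the Ising model on $W$ with plus boundary condition.

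By Theorem 4.1, their marginals on a fixed finite set $T$ differ in total variation by at most the sum of the magnetizations over $T$. This sum tends to zero as $W\uparrow V$. Every Gibbs measure is a mixture of such conditional laws, so any two agree on $T$. □

If each variable lies in finitely many factors, each of order at most three, the same proof works with $J^P$, by Theorem 4.2(a). The Ising model on the triangular lattice is critical at $e^{4J}=3$ [11], so we obtain:

**Corollary 4.3** *Consider positive potentials on the vertices, edges and triangles of the triangular lattice, with all conditional odds ratios at most $R$. If $R<3$, the Gibbs measure is unique. This fails for every $R>3$.* □

Dobrushin's condition guarantees uniqueness for this class only when $R<49/25$.

### 4.4 Application to LBP updates

We keep the usual factor-to-variable update,

$$\tilde\mu^{I\to i}(x_i)\propto\sum_{x_{I\setminus i}}\psi^I(x_I)\prod_{j\in I\setminus i}\mu^{j\to I}(x_j). \tag{7}$$

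The variable-to-factor messages are computed from regions, in the spirit of [12]. For $j\in I$, choose a set of factors $\mathcal R=\mathcal R(j,I)$ not containing $I$. Let $W=W(j,I)$ consist of $j$ and the variables of $\mathcal R$, and put

$$\mu^{j\to I}(x_j)\propto\sum_{x_{W\setminus j}}\ \prod_{K\in\mathcal R}\psi^K(x_K)\prod_{K\notin\mathcal R\cup\{I\}}\ \prod_{k\in K\cap W}\mu^{K\to k}(x_k). \tag{8}$$

Empty regions give ordinary LBP. We write $\langle\cdot\rangle_{\mathcal R}$ for the zero-field ferromagnet on $W$ associated with $\mathcal R$.

**Theorem 4.3** *If the matrix*

$$A_{I\to i,K\to k}=\sum_{\substack{j\in I\setminus i:\ k\in W(j,I)\\ K\notin\mathcal R(j,I)\cup\{I\}}}N(\psi^I,i,j)\,\langle\sigma_j\sigma_k\rangle_{\mathcal R(j,I)}$$

*has spectral radius less than $1$, then the parallel updates (7)–(8) have a unique fixed point and converge to it from all positive messages.*

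**Proof.** Use the metric $d(\mu,\mu')=\operatorname{osc}\log(\mu/\mu')$ on normalized messages. By [1, eqs. (16)–(17)], proved in [2], the update (7) has Lipschitz constant $N(\psi^I,i,j)$ in $\mu^{j\to I}$.

We claim that (8) has Lipschitz constant $\langle\sigma_j\sigma_k\rangle_{\mathcal R}$ in $\mu^{K\to k}$. This is clear for $k=j$. Otherwise, (8) is proportional to $\sum_{x_k}q(x_j,x_k)\mu^{K\to k}(x_k)$, where $q$ is a pair marginal of the region with the other messages as single-variable factors.

Let $e^{4L}$ be the odds ratio of $q$ for two values of $x_j$ and two values of $x_k$. Restrict $x_j$ to its two values, and add a factor at $j$ that makes its two conditional log-odds equal to $\pm2L$. The two conditional laws are then at total variation distance $\tanh|L|$. These changes increase no strength, so Corollary 4.1 gives $\tanh|L|\le\langle\sigma_j\sigma_k\rangle_{\mathcal R}$. The claim follows from the bound for (7), applied to the factor $q$.

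An update therefore takes a vector $z$ of message distances to one bounded by $Az$. Choose a positive vector $y$ with $Ay\le\kappa y$ for some $\kappa<1$. The update is a contraction in the maximum metric weighted by $1/y$, which is complete. □

Empty regions recover [1, Theorem 4.2]. For a zero-field Ising ferromagnet, $A$ is the Jacobian at uniform messages, so these are unstable when its spectral radius exceeds $1$.

**Corollary 4.4** *Consider factor graphs on finite subsets of $\mathbb Z^d$, with boundedly many factors per variable and factors of bounded diameter. Suppose their couplings (2) are bounded by those of a fixed translation-invariant, finite-range ferromagnet above its critical temperature. Let $\mathcal R(j,I)$ consist of all factors other than $I$ that meet the ball of radius $r$ around $j$.*

*Then the updates converge for all $r\ge r_0$. The beliefs, computed as in (8) with no factor omitted, have total variation error at most $Ce^{-cr}$. The constants $r_0,C,c$ do not depend on the volume, the domains or the potentials.*

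**Proof.** The correlations of the fixed ferromagnet decay exponentially [13], and they bound those of all regions by the Griffiths inequalities. Messages enter (8) only outside the ball. Hence the row sums of $A$ are $O(e^{-cr})$, and Theorem 4.3 applies for large $r$.

The belief at $j$ and the true marginal are both mixtures of the laws of $x_j$ under $P$ given the variables outside the ball. By Corollary 4.1, they differ by at most $\sum_{|k-j|>r}\langle\sigma_j\sigma_k\rangle$. □

### 4.5 Application to Gibbs sampling

Let $k$ be the largest order of a factor and let $\|J\|=\max_i\sum_jJ_{ij}$. Let $\chi_t=\max_u\sum_v\langle\sigma_u\sigma_v\rangle$, computed with couplings $tJ$. Define $\mathcal E_P(f)=\sum_v\mathbb E_P\operatorname{Var}_P(f\mid x_{V\setminus v})$.

**Theorem 4.4** *For every function $f$,*

$$\operatorname{Var}_Pf\le\exp\Big(8k\|J\|\int_0^1\chi_t\,dt\Big)\,\mathcal E_P(f).$$

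Thus the random-scan Gibbs sampler has relaxation time $O(|V|)$ whenever $k$, $\|J\|$ and $\chi_1$ are bounded. The proof uses a factor version of the field dynamics [14], viewed as a localization scheme [15].

**Proof.** Change the variables of a factor one at a time, starting from a reference configuration. This shows that $\Phi_I$ differs from a sum of single-variable terms by at most $4(|I|-1)J_I$. After splitting off those terms and a constant, we may assume $0\le\Phi_I\le L_I:=8(|I|-1)J_I$.

Let $P_t$ have the factors $t\Phi_I$ and unchanged single-variable terms. Let $C(t)$ be the least constant with $\operatorname{Var}_Qf\le C(t)\mathcal E_Q(f)$ for all $f$ and all $Q$ obtained from $P_t$ by fixing variables. Since $P_0$ is a product measure, $C(0)\le1$.

Fix such a $Q$. On functions of mean zero, put $\Pi_If=\mathbb E_Q[f\mid x_I]$. Suppose $\sum_KL_K\Pi_Kf=\lambda f$ with $\lambda>0$ and $f\ne0$. Applying $\Pi_I$ and Corollary 4.1, with couplings $tJ$, gives

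$$\lambda\operatorname{osc}\Pi_If\le\sum_KL_K\sum_{u\in I,\,v\in K}\langle\sigma_u\sigma_v\rangle\operatorname{osc}\Pi_Kf.$$

Choose $I$ with the largest oscillation and use $\sum_{K\ni v}L_K\le8\|J\|$. It follows that the self-adjoint operator $\sum_KL_K\Pi_K$ has norm at most $8k\|J\|\chi_t$.

Now draw $X\sim Q$, and mark each factor independently with probability $1-e^{-\delta\Phi_I(X_I)}$, where $\delta\le t$. Let $Y$ record the marked factors and the values of their variables. Given $Y$, the law of $X$ is $P_{t-\delta}$ with some variables fixed. Further conditioning decreases expected conditional variances, so

$$\operatorname{Var}_Qf\le C(t-\delta)\,\mathcal E_Q(f)+\operatorname{Var}\mathbb E[f\mid Y].$$

Assume $\mathbb E_Qf=0$ and split the last term according to $Y$. The error terms depend only on $\sum_IL_I$.

- The probability of no mark is $1-O(\delta)$ uniformly in $X$. Since $f$ has mean zero, this outcome contributes $O(\delta^2)\operatorname{Var}_Qf$.
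- The probability of two or more marks is $O(\delta^2)$ uniformly in $X$. By Jensen's inequality, these outcomes contribute $O(\delta^2)\operatorname{Var}_Qf$.
- The probability that only $I$ is marked is $(1-e^{-\delta\Phi_I(X_I)})(1-O(\delta))$. These outcomes contribute at most $\delta L_I\big(\|\Pi_If\|_2^2+O(\delta)\operatorname{Var}_Qf\big)$.

Hence $C(t)\big(1-8k\|J\|\chi_t\delta-O(\delta^2)\big)\le C(t-\delta)$. Iterate and let $\delta\to0$. □

## 5 Discussion and conclusions

### 5.1 Comparison with other work

The closest earlier result is the inequality of Ding, Song and Sun [5]. It is the case of Theorem 4.1 in which $P$ and $P'$ are the same Ising ferromagnet with fields $g+h$ and $g-h$. The idea of interpolating between a smaller perturbation and fixed spins is theirs, and $\theta$ in Lemma 3.1 plays the role of their adjusted field. Recent work extends their inequality to ferromagnets with more general single-spin measures [16, 17].

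A many-body factor does not reduce to fields when one of its variables is fixed, and the direction of its influence depends on the other variables. We therefore carry a full coupling through the induction. Lemma 3.2 controls simultaneous disagreements, and the GHS inequality is applied only to the comparison model.

Simon's condition [4] is $\sup_i\sum_{I\ni i}(|I|-1)\|\Phi_I\|_\infty<1$. It implies $\|J\|<1$, the mean-field uniqueness condition for the associated ferromagnet. Corollary 4.2 replaces this by the exact condition for that ferromagnet.

Block versions of Dobrushin's theorem [18] and disagreement percolation [19] use more information about a given model, and can be stronger for it. Likewise, on a tree-like factor graph with large factors, the cliques in (2) can give a weaker bound than a direct tree recursion. Our sharpness statements concern the class of all models with given $J_{ij}$ and $h_i$.

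Bauerschmidt and Dagallier [20] bounded the log-Sobolev constant of an Ising ferromagnet in terms of its integrated susceptibility. Theorem 4.4 gives the weaker spectral gap inequality, but for every positive factor graph.

### 5.2 Open questions

We have not been able to remove the factor $2$ from Theorem 4.2(b). We conjecture that $J^P$ dominates every positive distribution, and Theorem 4.2(a) proves this up to order three. It would also be interesting to obtain an analogue of Theorem 4.3 for Generalized Belief Propagation on region graphs.
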